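# Thompson Sampling on a Random Subset of Arms: Tight Regret and the Cost of a Shared Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\epsilon$-Exploring Thompson Sampling algorithm ($\epsilon$-TS) of Jin et al. (2023) scores an arm by a posterior sample with probability $\epsilon$, and by its empirical mean otherwise. We ask whether it matters that the arms toss their coins independently. For Gaussian bandits, we answer this for every joint law of the coins that treats the $K$ arms symmetrically. If $M$ is the number of arms sampled in a round, then beyond an explicit initial period the worst-case regret is, up to universal constants,

$$\sqrt{KT\Big(\frac{1}{\mathbb P(M\ge1)}+\mathbb E\log\max\{M,1\}\Big)}.$$

At $\epsilon=1/K$, independent coins thus give $\sqrt{KT}$, while one shared coin gives $K\sqrt T$, although both versions are asymptotically optimal. No tuning makes the shared coin minimax optimal. Its best regret is of order $\sqrt{KT}(\log K)^{1/4}$, and we prove that no adaptive rule for switching between greedy play and Thompson Sampling does better.

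## 1. Introduction

In a Gaussian multi-armed bandit, an agent faces $K\ge2$ arms for $T\ge K$ rounds. In round $t$ it pulls an arm $A_t\in[K]$ and receives an independent reward from $\mathcal N(\mu_{A_t},1)$. Let arm 1 have the largest mean and put $\Delta_i=\mu_1-\mu_i$. The regret and the worst-case regret are

$$R_\mu(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t},\qquad R^*(T)=\sup_{\mu\in[0,1]^K}R_\mu(T).$$

Lai & Robbins (1985) proved that an algorithm with subpolynomial regret on every instance satisfies $\liminf_T R_\mu(T)/\log T\ge\sum_{i:\Delta_i>0}2/\Delta_i$. An algorithm attaining this limit is *asymptotically optimal*. It is *minimax optimal* if $R^*(T)=O(\sqrt{KT})$, the best possible order (Auer et al., 2002; Lattimore & Szepesvári, 2020).

Thompson Sampling (TS; Thompson, 1933) draws a posterior sample for each arm and pulls the arm with the largest one. Jin et al. (2023) replace each sample by the empirical mean with probability $1-\epsilon$. This idea has two readings. Their Algorithm 1 tosses a coin for each arm. Their abstract suggests a single coin, which selects either a greedy round or a TS round, and Lee & Oh (2025) describe the method in this way. Given the history, each arm's index has the same distribution under both readings. Do the two algorithms have the same regret?

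**Theoretical Analyses of Reduced Exploration.** Agrawal & Goyal (2017) showed that TS with Gaussian posteriors has worst-case regret of order $\sqrt{KT\log K}$ on bounded rewards. The logarithm was removed by clipping the samples (Jin et al., 2021), and by using a specially designed sampling distribution with probability $1/K$ (Jin et al., 2022). For independent coins and $\epsilon\in[1/K,1]$, Theorem 2.1 of Jin et al. (2023) gives asymptotic optimality and regret $O(\sqrt{KT\log(eK\epsilon)}+\sum_i\Delta_i)$. Nothing below contradicts that theorem.

These analyses compare the probability of pulling a suboptimal arm with that of pulling arm 1. The comparison uses independence of the indices. With a shared coin, arm 1 is sampled only when all its competitors are, and the comparison is no longer available.

**Our Approach.** We regard the coins as selecting a random subset of arms, and allow its size to have any distribution. The results are as follows.

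- We determine the worst-case regret of every algorithm in this class, and show that all of them are asymptotically optimal (Theorem 2.1).
- We show that the best worst-case regret obtainable by switching between greedy rounds and TS rounds is of order $\sqrt{KT}(\log K)^{1/4}$ (Theorem 2.2).
- The upper bound replaces independence by a transposition argument (Lemma 3.2). The lower bound uses a potential argument that handles many gap scales at once (Lemma 4.2). Instances with a single gap do not suffice (Remark 4.3).

**Notations.** Before round $t$, arm $i$ has been pulled $T_i(t)$ times and has empirical mean $\hat\mu_i(t)$. We write $\ell_t=\max_i\hat\mu_i(t)$ and $N_t=T_{A_t}(t)$. All rewards are drawn in advance and form the *reward table*. The mean of the first $s$ rewards of arm $i$ is $\hat\mu_{is}$, and $x_{is}=\sqrt s(\hat\mu_{is}-\mu_i)$. The symbols $\mathbb P_t,\mathbb E_t$ condition on the table and on everything before round $t$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The letters $c,C$ denote positive universal constants that may change between lines, and $\asymp$ means equality up to such constants.

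### 1.1. Additional Related Work

Vaswani et al. (2020) share one random confidence level among all arms. One of their variants mixes greedy and UCB rounds and has regret $O(\sqrt{KT\log(KT)})$ for a constant mixing probability. Lee & Oh (2025) interleave greedy rounds with an exploratory algorithm on a fixed schedule in linear bandits. They prove instance-dependent bounds and leave worst-case bounds open.

Banihashem et al. (2023) show that a small fraction of optimistic agents can rescue a myopic population. They analyze the failure of greedy play by anti-concentration and martingale arguments. Our auxiliary Lemma 4.1 combines tools of this kind with the usual change of measure.

## 2. Thompson Sampling on a Random Subset

### 2.1. The Algorithm

Each arm is first pulled once, so that its flat-prior posterior $\mathcal N(\hat\mu_i(t),1/T_i(t))$ is proper. Ties are broken by a fixed rule.

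> **Algorithm 1** Subset Thompson Sampling
>
> **Input:** the law of a random variable $M\in\{0,\dots,K\}$.
>
> Pull each arm once. Then, for $t=K+1,K+2,\dots$:
>
> 1. Draw an independent copy $M_t$ of $M$ and a uniformly random set $S_t\subseteq[K]$ of size $M_t$.
> 2. With independent $Z_i(t)\sim\mathcal N(0,1)$, set $a_i(t)=\hat\mu_i(t)+\mathbb 1\{i\in S_t\}Z_i(t)/\sqrt{T_i(t)}$.
> 3. Pull $A_t=\arg\max_i a_i(t)$.

Every exchangeable law of $K$ coins has this form. Define

$$p=\mathbb P(M\ge1),\qquad \Lambda=\mathbb E\log\max\{M,1\},$$

and assume $p>0$.

### 2.2. Worst-Case and Asymptotic Regret

**Theorem 2.1.** *For every law of $M$, every $\mu$ and every $T\ge K$, Algorithm 1 satisfies*

$$R_\mu(T)\le C\sqrt{KT(1/p+\Lambda)}+\sum_i\Delta_i. \tag{2.1}$$

*If $T\ge K\max\{1/p,\log^2(eK)\}$, then*

$$R^*(T)\asymp\sqrt{KT(1/p+\Lambda)}. \tag{2.2}$$

*Moreover, $\lim_{T\to\infty}R_\mu(T)/\log T=\sum_{i:\Delta_i>0}2/\Delta_i$ for every $\mu$.*

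So the algorithm is minimax optimal exactly when $1/p$ and $\Lambda$ stay bounded as $K$ grows.

*Table 1. Special cases of (2.2).*

| Algorithm | Law of $M$ | Order of $R^*(T)$ |
|---|---|---|
| TS | $K$ | $\sqrt{KT\log(eK)}$ |
| Exactly $m\ge1$ arms | $m$ | $\sqrt{KT\log(em)}$ |
| Independent coins | $\mathrm{Binomial}(K,\epsilon)$ | $\sqrt{T/\epsilon+KT\log(e+K\epsilon)}$ |
| Shared coin | $K\cdot\mathrm{Bernoulli}(\epsilon)$ | $\sqrt{KT(1/\epsilon+\epsilon\log K)}$ |

For the third row, $1/p\asymp1+1/(K\epsilon)$, and Jensen's inequality gives $\Lambda\le\log(1+K\epsilon)$. When $K\epsilon\ge8$, Chebyshev's inequality gives $\Lambda\ge\frac12\log(K\epsilon/2)$.

One might hope to improve on the shared coin by timing the TS rounds well. A *switching rule* pulls each arm once and then decides, before each round, whether to pull an empirically best arm or to run one TS step with fresh samples. The decision may depend on the history, on $T$ and on private randomness.

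**Theorem 2.2.** *For $T\ge K\log^2(eK)$,*

$$\inf_{\text{switching rules}}R^*(T)\asymp\sqrt{KT}\,\big(\log(eK)\big)^{1/4}.$$

*The shared coin with $\epsilon=1/\sqrt{\log(eK)}$ attains this order.*

**Remark 2.3 (The two readings of $\epsilon$-TS).** With independent coins, the bound of Jin et al. (2023) is tight throughout $[1/K,1]$, and the minimax optimal choices are $\epsilon\asymp1/K$. A shared coin with $\epsilon=1/K$ also draws one posterior sample per round on average, yet its worst-case regret is larger by a factor of order $\sqrt K$.

## 3. Proof of the Upper Bounds

Sums over $t$ in this section run over $K<t\le T$. Let $Y_t=\max(\{0\}\cup\{Z_i(t):i\in S_t\})$. Since $a_{A_t}(t)-\hat\mu_{A_t}(t)\le Y_t/\sqrt{N_t}$, we have $\Delta_{A_t}\le Y_t/\sqrt{N_t}+U_t$, where

$$U_t=(\hat\mu_{A_t}(t)-\mu_{A_t})_++(\ell_t-a_{A_t}(t))_++(\mu_1-\ell_t)_+.$$

If $\Delta_{A_t}>2Y_t/\sqrt{N_t}$, then $\Delta_{A_t}\le2U_t$. Therefore

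$$R_\mu(T)\le\sum_i\Delta_i+I_1+2(I_2+I_3+I_4), \tag{3.1}$$

where

$$I_1=\mathbb E\sum_t\Delta_{A_t}\mathbb 1\{\Delta_{A_t}^2N_t\le4Y_t^2\}$$

and $I_2,I_3,I_4$ are the expected sums of the three terms of $U_t$, in order.

### 3.1. Bounding Term $I_1$

Suppose arm $i$ is pulled in $m_i$ of the rounds counted by $I_1$. In those rounds $N_t$ takes distinct positive integer values, whose sum is at least $m_i^2/2$. Hence $\sum_i\Delta_i^2m_i^2\le8\sum_tY_t^2$. For $m\ge1$,

$$\mathbb E[Y_t^2\mid M_t=m]\le\int_0^\infty\min\{1,me^{-v/2}\}\,dv=2\log m+2.$$

The Cauchy–Schwarz and Jensen inequalities give

$$I_1=\mathbb E\sum_i\Delta_im_i\le4\sqrt{KT(1+\Lambda)}. \tag{3.2}$$

### 3.2. Bounding Terms $I_2$ and $I_3$

We treat $I_2$ as in the analysis of MOSS (Audibert & Bubeck, 2009). By (B.1) and (B.3), for every $\delta>0$,

$$I_2\le T\delta+\sum_{i,s}\mathbb E(\hat\mu_{is}-\mu_i-\delta)_+\le T\delta+K\int_\delta^\infty\frac{2}{y^2}\,dy.$$

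Taking $\delta=\sqrt{2K/T}$ gives $I_2\le2\sqrt{2KT}$.

**Lemma 3.1.** *For $\delta>0$, $\ \mathbb P_t(\ell_t-a_{A_t}(t)\ge\delta)\le2\,\mathbb E_t\bar\Phi(\delta\sqrt{N_t})$.*

*Proof.* Fix an arm $i$ with $\hat\mu_i(t)=\ell_t$, and condition also on $S_t$ and on $Z_j(t)$ for $j\ne i$. The event is impossible if $i\notin S_t$ or if another index is at least $\ell_t$. Otherwise its probability is at most $\bar\Phi(\delta\sqrt{T_i(t)})$, while $A_t=i$ with probability at least $1/2$. ∎

Integrating over $\delta$ gives $I_3\le\mathbb E\sum_tN_t^{-1/2}\le2\sqrt{KT}$.

### 3.3. Bounding Term $I_4$

The next lemma says that either an underestimated optimal arm receives its share of the exploration, or exploration goes to arms with comparably few pulls. The second alternative cannot persist for long.

**Lemma 3.2.** *Suppose that $\ell_t<\mu_1$, $T_1(t)\le n$ and $\hat\mu_1(t)\ge\mu_1-x/\sqrt{T_1(t)}$. Call arm $i$ light if $T_i(t)\le121n$. Then*

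$$K\,\mathbb P_t(A_t=1)+\mathbb P_t(A_t\text{ is light})\ge p\,\bar\Phi(1.1x).$$

*Proof.* The hypotheses force $x>0$. The vector $V=(\mathbb 1\{i\in S_t\}Z_i(t))_{i\in[K]}$ is exchangeable. Let $A(v)$ be the arm pulled when $V=v$, and let $v^{(j)}$ be $v$ with coordinates $1$ and $j$ transposed. Define the disjoint sets

$$F_j=\{v:\ v_j>1.1x\text{ and }v_j>v_i\text{ for all }i\ne j\}.$$

Fix $v\in F_1$ and put $q=\mu_1+v_1/(11\sqrt n)$. Since $v_1-x>v_1/11$, the index of arm 1 exceeds $q$. Under any permutation of $v$, an arm that is not light has index below $q$, because its empirical mean is below $\mu_1$.

Suppose $A(v)=i\ne1$. Then the index of $i$ exceeds $q$. Passing from $v$ to $v^{(j)}$ does not decrease coordinate $i$, so the winning index still exceeds $q$. Thus $A(v^{(j)})$ is light for every $j$. We conclude that, for all $v\in F_1$,

$$K\le K\,\mathbb 1\{A(v)=1\}+\sum_{j=1}^K\mathbb 1\{A(v^{(j)})\text{ is light}\}.$$

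Integrating over $F_1$ and using exchangeability,

$$K\,\mathbb P_t(V\in F_1)\le K\,\mathbb P_t(A_t=1)+\sum_j\mathbb P_t(V\in F_j,\ A_t\text{ is light}).$$

The last sum is at most $\mathbb P_t(A_t\text{ is light})$. The left side equals $\mathbb P_t(Y_t>1.1x)\ge p\bar\Phi(1.1x)$. ∎

Let $\rho=1.1$. For $k\ge0$, let $X_k$ be the maximum of $(-x_{1s})_+$ over integers $s\in[\rho^k,\rho^{k+1})$, with $X_k=0$ if there are none. Let $\tau_k$ count the rounds in which $\ell_t<\mu_1$ and $T_1(t)$ lies in this interval. In these rounds $\mu_1-\ell_t\le X_k\rho^{-k/2}$.

Apply Lemma 3.2 to each such round with $n=\rho^{k+1}$ and $x=X_k$. Over all of them, arm 1 is pulled at most $n$ times and light arms at most $121Kn$ times. Hence, with $n_0=pT/K$,

$$\mathbb E[\tau_k\mid\text{table}]\le\min\Big\{T,\frac{122K\rho^{k+1}}{p\,\bar\Phi(1.1X_k)}\Big\}\le CT\Big(\frac{\min\{1,\rho^k/n_0\}}{\bar\Phi(1.1X_k)}\Big)^{2/3}.$$

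By (B.1), $\mathbb P(X_k>x)\le e^{-x^2/2.2}$. Since $\frac23\cdot\frac{1.21}{2}<\frac1{2.2}$, inequality (B.2) gives $\mathbb E[X_k\bar\Phi(1.1X_k)^{-2/3}]\le C$. Summing two geometric series,

$$I_4\le CT\sum_{k\ge0}\rho^{-k/2}\min\{1,\rho^k/n_0\}^{2/3}\le\frac{CT}{\sqrt{n_0}}=C\sqrt{KT/p}.$$

**Proof of the Worst-Case Upper Bounds.** Substituting the four estimates into (3.1) proves (2.1). On $[0,1]^K$ we have $\sum_i\Delta_i\le\sqrt{KT}$, so the upper bounds in (2.2) and Theorem 2.2 follow. ∎

The rewards entered only through (B.1), so (2.1) also holds for all 1-sub-Gaussian rewards.

**Proof of Asymptotic Optimality.** Fix a suboptimal arm $i$ and $0<\delta<\Delta_i/3$. Each round $t>K$ with $A_t=i$ falls into at least one of three cases.

*(a) $a_i(t)>\mu_1-2\delta$.* Then $T_i(t)\le2\log T/(\Delta_i-3\delta)^2$, or $\hat\mu_i(t)>\mu_i+\delta$, or $Z_i(t)>\sqrt{2\log T}$. The expected number of such rounds is at most $2\log T/(\Delta_i-3\delta)^2+2/\delta^2+1$.

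*(b) $\ell_t-a_{A_t}(t)\ge\delta$.* By Lemma 3.1, (B.2) and (B.3), the expected number is at most $2K/\delta^2$.

*(c) $\ell_t<\mu_1-\delta$.* We use the waiting-time argument of Agrawal & Goyal (2017). If $T_1(t)=s$, then $y_s=\sqrt s(\mu_1-\delta-\hat\mu_{1s})$ is positive. Arm 1 is pulled whenever $1\in S_t$, $Z_1(t)>y_s$ and all other $Z_j(t)$ are negative. This has probability at least $(p/K)2^{-K}\bar\Phi(y_s)$. Since $y_s\sim\mathcal N(-\delta\sqrt s,1)$, the expected number of rounds in this case is at most

$$\frac{K2^K}{p}\sum_{s\ge1}\int_0^\infty\frac{\varphi(y+\delta\sqrt s)}{\bar\Phi(y)}\,dy\le\frac{K2^K}{p}\sum_{s\ge1}e^{-s\delta^2/2}\int_0^\infty(1+y)e^{-\delta y}dy<\infty.$$

Divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$. The Lai–Robbins bound supplies the matching lower limit. ∎

## 4. Proof of the Lower Bounds

We use two lemmas, proved in Appendix A. The first measures the cost of exploring in too few rounds. Let $B$ count the rounds $K<t\le T$ with $\hat\mu_{A_t}(t)<\ell_t$, and set $\eta=10^{-4}/4$.

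**Lemma 4.1.** *Consider any algorithm that first pulls each arm once. Let $\nu\in[0,1/2]^K$ have $k\ge2$ coordinates equal to $1/2$, and let $b\ge0$. If $\mathbb P_\nu(B>b)\le\eta$, then $R^*(T)\ge cT\sqrt{k/(k+b)}$.*

The second measures the cost of sampling many arms at once. A *sampling round* is one execution of steps 1–3 of Algorithm 1. We allow finitely many other pulls, chosen from the past, to be inserted before each sampling round. Consider the first $b\ge2$ sampling rounds. Let $N_{i,r}$ be the total number of pulls of arm $i$ before the $r$-th of them, and let $P_i$ be the number of them in which $i$ is pulled.

**Lemma 4.2.** *There is a universal $u_0\ge4$, and for each $\theta\in(0,1)$ a constant $C_\theta\ge1$, with the following property. Partition the arms into groups $G_j$. Give each group a level $u_j\ge u_0$ and a target $n_j\ge1$, with the intervals $[u_j,2u_j)$ disjoint. Put $h_j=\mathbb P(u_j\le\log M<2u_j)$, and write $n(i)=n_j$ for $i\in G_j$. Suppose that for some $Q>0$, all $j$ and all $i\in G_j$,*

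$$|G_j|\ge Ke^{-u_j/2},\qquad \Delta_i^2n_j\le u_j/64,\qquad bh_j\ge Q|G_j|n_j. \tag{4.1}$$

*If $\sum_i\mathbb P(N_{i,b}\le n(i))\ge\theta K$, then*

$$Q\le C_\theta\Psi,\qquad\text{where }\ \Psi=1+\frac1K\sum_i\log\Big(1+\frac{\mathbb EP_i}{n(i)}\Big).$$

Thus, when $Q$ is large compared with $\Psi$, most arms must pass their targets.

### 4.1. The Lower Bound in Theorem 2.1

A round with $M_t=0$ is greedy, so $\mathbb EB\le pT$. Apply Lemma 4.1 with $k=K$ and $b=pT/\eta$, using Markov's inequality. Since $pT\ge K$, we get $R^*(T)\ge c\sqrt{KT/p}$.

It remains to show $R^*(T)\ge c\sqrt{KT\Lambda}$. Set $Q=4C_{1/2}$. By the previous bound, we may assume $\Lambda\ge\Lambda_0$ for a sufficiently large universal $\Lambda_0\ge\max\{16Q,8u_0\}$. Then $K\ge e^\Lambda$ is also large.

**Choosing the levels.** For $j\in\mathbb Z$ put $u_j=2^j$, and let

$$J=\{j:\ u_j\ge\Lambda/8,\ h_j\ge e^{-u_j/4}\}.$$

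Levels with $u_j<\Lambda/8$ contribute at most $\Lambda/4$ to $\Lambda$. The other levels outside $J$ contribute at most $\sum_{j\ge0}2u_je^{-u_j/4}\le\Lambda/4$. Therefore

$$\Lambda':=\sum_{j\in J}u_jh_j\in[\Lambda/4,\Lambda].$$

For $j\in J$ let $\lambda_j=u_jh_j/\Lambda'$. Then $\lambda_j\ge e^{-u_j/4}/8\ge2e^{-u_j/2}$. Also $K\ge e^{u_j}$ because $h_j>0$, so $K\lambda_j\ge2$. By rounding, we can partition the arms into groups $G_j$, $j\in J$, with $K\lambda_j/2\le|G_j|\le2K\lambda_j$.

**Choosing the instance.** Let $b=T-K\ge T/2$ and $\mu_1=1$, and set

$$n_j=\frac{b\Lambda'}{2QKu_j},\qquad \Delta_i=\frac18\sqrt{u_j/n_j}\quad\text{for }i\in G_j\setminus\{1\}.$$

Since $\Lambda'\ge4Q$ and $u_j\le\log K$, we have $n_j\ge T/(Ku_j)\ge u_j$. So all means lie in $[0,1]$, and (4.1) holds. Reaching its target costs every suboptimal arm the same regret,

$$\omega:=n(i)\Delta_i=\frac18\sqrt{\frac{b\Lambda'}{2QK}}.$$

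Suppose $R_\mu(T)\le K\omega/4$. Then $\sum_{i\ne1}\mathbb ET_i(T+1)/n(i)\le K/4$. Markov's inequality gives $\sum_i\mathbb P(N_{i,b}>n(i))\le1+K/4\le K/2$. As $b/n(1)\le K\log K$, we also have

$$\Psi\le1+\frac14+\frac{\log(1+K\log K)}{K}\le3.$$

Lemma 4.2 with $\theta=1/2$ now gives $Q\le3C_{1/2}$, a contradiction. Hence $R_\mu(T)>K\omega/4\ge c\sqrt{KT\Lambda}$. ∎

**Remark 4.3 (Several gap scales are needed).** Let $\Lambda_w=\sup_{u>0}u\,\mathbb P(\log M>u)$. For $v>0$,

$$\mathbb P(4Y_t^2>v)\le\mathbb P(\log M>v/16)+e^{-v/16}\le16(\Lambda_w+1)/v.$$

If all nonzero gaps equal $\Delta$, it follows that $I_1\le Kv/\Delta+16T\Delta(\Lambda_w+1)/v$. Optimizing $v$ shows that (2.1) holds on such instances with $\Lambda_w$ in place of $\Lambda$.

Now take $M=\min\{K,\lceil e^{1/U}\rceil\}$ with $U$ uniform on $(0,1)$. Then $p=1$, $\Lambda_w\le2$, and $\Lambda\asymp\log\log K$ for large $K$. This algorithm has regret $O(\sqrt{KT})$ on every single-gap instance in $[0,1]^K$, but its worst-case regret is of order $\sqrt{KT\log\log K}$.

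### 4.2. The Lower Bound in Theorem 2.2

Lemma 4.1 with $k=K$ and $b=T$ gives $R^*(T)\ge c\sqrt{KT}$, so we may assume that $K$ is large. Put $\theta=\eta/4$ and fix $Q\ge1$ with $Q>C_\theta(1+\log(1+Q))$. Assume $u:=\log K\ge\max\{u_0,Q^2\}$, and set

$$b=\lceil T/\sqrt u\,\rceil,\qquad n=\frac b{QK}\ge u,\qquad\Delta=\frac18\sqrt{u/n}.$$

Let $\nu$ have $\lfloor K/2\rfloor$ arms of mean $1/2$, and give the others mean $1/2-\Delta$. Let $\tilde B\ge B$ be the number of TS rounds up to time $T$.

If $\mathbb P_\nu(\tilde B>b)\le\eta$, Lemma 4.1 gives $R^*(T)\ge cT\sqrt{K/b}\ge c\sqrt{KT}\,u^{1/4}$.

Otherwise, continue the run after time $T$ with TS rounds, so that $b$ sampling rounds always occur. Use Lemma 4.2 with $M=K$ and a single group of level $u$ and target $n$. Condition (4.1) holds, and $\sum_iP_i=QKn$ gives $\Psi\le1+\log(1+Q)$ by Jensen's inequality. The choice of $Q$ therefore forces

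$$\sum_i\mathbb P_\nu(N_{i,b}\le n)<\eta K/4.$$

On $\{\tilde B>b\}$, the $b$-th sampling round occurs by time $T$. At least $K/2$ arms are suboptimal, so

$$R_\nu(T)\ge n\Delta\sum_{i:\Delta_i>0}\mathbb P_\nu(N_{i,b}>n,\ \tilde B>b)\ge\frac{\eta K}{4}\,n\Delta\ge c\sqrt{Kub}\ge c\sqrt{KT}\,u^{1/4}.\qquad∎$$

## 5. Conclusion

The worst-case regret of $\epsilon$-TS depends on the joint law of its coins through two numbers. Rounds with no posterior sample produce the term $1/p$, and rounds with many samples produce the term $\Lambda$. Independent coins with $\epsilon=1/K$ keep both bounded, as does sampling exactly one random arm. Switching between greedy play and full TS loses a factor of order $(\log K)^{1/4}$ at best. Our results concern Gaussian posteriors, and we do not claim them for the Beta and Gamma posteriors also treated by Jin et al. (2023).

## A. Proof of Supporting Lemmas

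### A.1. Proof of Lemma 4.1

Work under $\nu$. Set $\beta=\eta/4$ and $m=\lceil1+3b/(k\beta\eta)\rceil$. Form $\lfloor k/2\rfloor\ge k/3$ disjoint pairs of arms of mean $1/2$. For a pair, let $B'$ count its pulls among the rounds counted by $B$. Some pair has $\mathbb E[B'\mathbb 1\{B\le b\}]\le3b/k$. Fix that pair. By Markov's inequality,

$$\mathbb P(B'>\beta m)\le2\eta. \tag{A.1}$$

Write $e_{is}=\hat\mu_{is}-1/2$. Let $H$ be the event that both arms of the pair satisfy

$$e_{im}\le-2/\sqrt m\qquad\text{and}\qquad\inf_{s\ge400m}e_{is}\ge-1/\sqrt m.$$

By (B.4), each arm does so with probability at least $\bar\Phi(2)-0.01\ge0.01$. Hence $\mathbb P(H)\ge4\eta$.

Let $g(t)$ be the smaller of the pair's empirical means, and let $\tau$ be the first round $t>K$ before which both arms have at least $m$ pulls. One of them then has exactly $m$ pulls. Let $H'$ be the event that both reach $400m$ pulls by the end of round $T$. On $H\cap H'$,

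$$g(T+1)-g(\tau)\ge1/\sqrt m.$$

The minimum $g$ can increase only when the strictly lower arm of the pair is pulled. Call such a round $t\in[\tau,T]$ *uphill*. Every uphill round is counted by $B'$. If $\zeta_t$ is its reward minus $1/2$, then

$$g(t+1)-g(t)\le\frac{\zeta_t-e_{A_t,N_t}}{N_t+1},\qquad N_t\ge m.$$

Let $D$ be the sum of $\zeta_t/(N_t+1)$ over the first $\lfloor\beta m\rfloor$ uphill rounds, or over all of them if there are fewer. This is a martingale sum in the observed history, so $\mathbb ED^2\le\beta/m$. Let $\Gamma$ be the supremum of $|e_{is}|$ over the pair and over $s\ge m$. By (B.4), $\mathbb E\Gamma^2\le8/m$.

On $H\cap H'\cap\{B'\le\beta m\}$ we have $D+\beta\Gamma\ge1/\sqrt m$. This has probability at most $2\beta+16\beta^2\le\eta$. Together with (A.1), it follows that $H'$ fails with probability at least $\eta$.

Put $m'=\min\{400m,\lfloor T/2\rfloor\}$. One of two arms always has at most $\lfloor T/2\rfloor$ pulls. So, whichever term attains the minimum, the pair contains an arm $i$ for which $F=\{T_i(T+1)\le m'\}$ has probability at least $\eta/2$.

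Let $\nu'$ raise the mean of this arm by $\delta=1/(2\sqrt m)$. The event $F$ depends on arm $i$ only through its first $m'$ rewards. The likelihood ratio of these rewards has second moment $e^{m'\delta^2}\le e^{100}$. By Cauchy–Schwarz,

$$\mathbb P_{\nu'}(F)\ge e^{-100}\,\mathbb P_\nu(F)^2\ge c.$$

Under $\nu'$ every other arm has gap at least $\delta$. Thus $R_{\nu'}(T)\ge c\delta T\ge cT\sqrt{k/(k+b)}$. ∎

### A.2. Proof of Lemma 4.2

If the $r$-th sampling round pulls an arm $i$ with $s$ previous pulls, give that round the weight $w_r=(1+x_{is}^2)/s$. Define

$$W_r=\mathbb E\sum_{r'=r}^bw_{r'},\qquad L_{i,r}=\log\frac{n(i)}{N_{i,r}},\qquad y_{i,r}=L_{i,r}-9x_{i,N_{i,r}}^2,$$

$$D_r=\frac1K\sum_i\mathbb E\big[\mathbb 1\{L_{i,r}\ge0\}e^{y_{i,r}}\big].$$

We bound the decrease of $W_r$ from below, and $W_r$ itself from above, in terms of $D_r$. Constants $c_\theta,C_\theta$ depend only on $\theta$.

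**Step 1: the weight of one round.** Condition on the table, on the past, and on a value of $M$ with $u\le\log M<2u$, where $u=u_j$. We drop the time index. Let $I$ be the arm of $S\cap G_j$ with the largest $Z_i$, when this set is nonempty. We claim that, for $u_0$ large and all $z\ge0$,

$$\mathbb P\big(S\cap G_j\ne\emptyset,\ \ Z_I\ge\max\{\sqrt u/2,z\},\ \ Y\le6Z_I\big)\ge\bar\Phi(z)/2. \tag{A.2}$$

The hypergeometric variable $|S\cap G_j|$ has mean at least $e^{u/2}$ and variance at most its mean. So, with probability tending to one as $u\to\infty$, it is at least $e^{u/2}/2$ and, by (B.2), $Z_I\ge\sqrt u/2$. Also $\mathbb P(Y>3\sqrt u\mid S)\le e^{2u-9u/2}$. This proves (A.2) for $z\le\sqrt u/2$.

For $z>\sqrt u/2$, condition on an $S$ that meets $G_j$. It suffices that the lowest-numbered arm of $S\cap G_j$ has $Z_i\ge z$ and that all other arms of $S$ have $Z_i\le3\sqrt u$. These events are independent, with probabilities $\bar\Phi(z)$ and at least $1-e^{-5u/2}$. This proves the claim.

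Fix $i\in G_j$ with $N=N_{i,r}\le n_j$, and take $z=4|x_{iN}|$. By symmetry within $G_j$, the event in (A.2) occurs together with $I=i$ with probability at least $\bar\Phi(z)/(2|G_j|)$. In that case $|x_{iN}|\le Z_i/4$ and $\Delta_i\sqrt N\le\sqrt u/8\le Z_i/4$. So the index of $i$ is at least $\mu_1+Z_i/(2\sqrt N)$.

Suppose the winning arm $i'$ has $N'$ previous pulls, and put $x'=x_{i'N'}$. Its index is at most $\mu_1+(|x'|+6Z_i)/\sqrt{N'}$. Since $Z_i\ge1$, comparing the two indices gives

$$\frac1{4N}\le\frac{(|x'|+6)^2}{N'}\le37w_r.$$

The events just used are disjoint across arms and across levels. Sum over them, using $\bar\Phi(4|x|)\ge ce^{-9x^2}$ and $h_j/|G_j|\ge Qn_j/b$, and take expectations:

$$W_r-W_{r+1}=\mathbb Ew_r\ge\frac{cQK}{b}D_r,\qquad\text{where }W_{b+1}=0. \tag{A.3}$$

**Step 2: a lower bound on $D_r$.** Let

$$\xi_i=\max_{1\le s\le n(i)}\Big(x_{is}^2-\frac1{18}\log\frac{n(i)}s\Big)_+.$$

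Applying (B.1) on the intervals $(2^{-k-1}n(i),2^{-k}n(i)]$ gives, for $v\ge0$,

$$\mathbb P(\xi_i>v)\le\sum_{k\ge0}2e^{-v/4}2^{-k/72}\le Ce^{-v/4}.$$

When $L_{i,r}\ge0$, the definition of $\xi_i$ yields

$$y_{i,r}\ge L_{i,r}/2-9\xi_i. \tag{A.4}$$

Choose $v_\theta$ with $\mathbb P(\xi_i>v_\theta)\le\theta/2$ for all $i$. Counts are nondecreasing, so the hypothesis gives $\sum_i\mathbb P(L_{i,r}\ge0)\ge\theta K$ for every $r\le b$. Hence

$$D_r\ge(\theta/2)e^{-9v_\theta}=c_\theta. \tag{A.5}$$

**Step 3: an upper bound on $W_r$.** First consider pulls of arm $i$, from the $r$-th sampling round on, at counts $s\le n(i)$. There are none unless $L_{i,r}\ge0$. In that case their total weight is at most

$$\sum_{N_{i,r}\le s\le n(i)}\frac{1+\xi_i+L_{i,r}}s\le(1+\xi_i+L_{i,r})^2\le C\big(1+\xi_i^2+e^{y_{i,r}/2}\big),$$

where the last step uses (A.4). By Jensen's inequality, the expected sum over arms is at most $CK(1+\sqrt{D_r})$.

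For counts $s>n(i)$, put $n'=n(i)+\mathbb EP_i$. Counts in $(n(i),n']$ contribute in expectation at most

$$\sum_{n(i)<s\le n'}\frac2s\le2+2\log\frac{n'}{n(i)}.$$

A pull at count $s>n'$ has weight at most $2/n'+(x_{is}^2/s-1/n')_+$. So these pulls contribute in expectation at most

$$\frac{2\,\mathbb EP_i}{n'}+\sum_{s>n'}\frac4se^{-s/(2n')}\le10.$$

Combining these bounds with (A.5) and $\Psi\ge1$,

$$W_r\le CK(\Psi+\sqrt{D_r})\le C_\theta K\Psi\sqrt{D_r}. \tag{A.6}$$

**Step 4: conclusion.** By (A.3), (A.5) and (A.6), each $W_r$ with $r\le b$ is positive and finite. For $r<b$,

$$\frac1{W_{r+1}}-\frac1{W_r}\ge\frac{W_r-W_{r+1}}{W_r^2}\ge\frac{c_\theta Q}{bK\Psi^2}.$$

Summing over $r\le\lfloor b/2\rfloor$ gives $W_{\lfloor b/2\rfloor+1}\le C_\theta K\Psi^2/Q$. Summing (A.3) over the remaining rounds and using (A.5) gives $W_{\lfloor b/2\rfloor+1}\ge c_\theta QK$. Therefore $Q\le C_\theta\Psi$. ∎

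## B. Some Useful Inequalities

The following facts are standard. Doob's inequality for the exponential martingale of the reward sums gives, for $a>0$, $\rho\ge1$ and $x\ge0$,

$$\mathbb P\big(\exists s\in[a,\rho a]:\ x_{is}>x\big)\le e^{-x^2/(2\rho)}, \tag{B.1}$$

and the same bound holds for $-x_{is}$. For $y\ge0$ and $a>0$,

$$\frac{\varphi(y)}{1+y}\le\bar\Phi(y)\le\frac12e^{-y^2/2}, \tag{B.2}$$

$$\sum_{s\ge1}e^{-sa}\le\frac1a. \tag{B.3}$$

Sample means form a reverse martingale, so Doob's $L^2$ inequality gives, for every integer $n\ge1$,

$$\mathbb E\sup_{s\ge n}(\hat\mu_{is}-\mu_i)^2\le\frac4n. \tag{B.4}$$
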